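\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{An Elementary Approach to Constrained Gaussian Wasserstein Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate-constrained optimal transport asks how closely a source can be reproduced from a limited number of bits when the distribution of the reconstruction is prescribed. For Gaussian vectors with commuting covariance matrices, Chen \emph{et al.} obtained reverse waterfilling formulas for the minimum mean squared error, with and without common randomness, by evaluating general coding theorems. We prove both formulas directly from the operational definitions. One application of Jensen's inequality underlies both converses and certifies the optimal rate allocations. One random codebook, searched by angle, gives both achievability results, with an output that is exactly Gaussian at every blocklength. No coding theorem, information measure, soft covering argument, or correction of the output distribution is needed. We also give short proofs of the companion theorems on dimension and channel constraints. None of the arguments requires the covariance matrices to commute.
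\end{abstract}

\section{Introduction}

Optimal transport \cite{Villani03} seeks the least costly way of turning a random vector $S$ with a given distribution into a random vector $\hat S$ with another given distribution. In compression and communication, $S$ and $\hat S$ reside at different terminals, and the transport has to be carried out over a link that supports only a limited number of bits, linear measurements, or noisy channel uses.

Chen \emph{et al.} \cite{CWL25} studied these three constraints for Gaussian vectors under the squared error, assuming that the two covariance matrices commute. Their main result is a pair of reverse waterfilling formulas for the rate-constrained problem \cite[Theorems 1 and 2]{CWL25}. The purpose of this paper is to give a short, self-contained proof of these formulas. We treat the other four theorems of \cite{CWL25} as well, and keep the same theorem numbers.

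The rate-constrained problem has its roots in distribution-preserving quantization \cite{LKK11}, output-constrained source coding \cite{SLY15a,SLY15b}, and perception-aware compression \cite{BM19,Wagner22}. The scalar Gaussian case is solved in \cite{LKK11,Wagner22,XLCZ24}. For vectors, the proofs in \cite{CWL25} start from the single-letter coding theorems of \cite{SLY15b,XLCZ24}, split the resulting optimization problems into components, and allocate the rate by Lagrange multipliers. Much of the work lies inside the coding theorems, which first approximate the prescribed output distribution by soft covering and then repair it by a coupling. The results for equal covariance matrices in \cite{QSC25,WSL26} likewise evaluate single-letter expressions.

The work closest to ours in method is that of Zou, Hussein, and Chen \cite{ZHC26} on sources uniformly distributed over a sphere (see also \cite{TA21,HCTP26}). They apply a quantization bound to both the source and the reconstruction \cite[Proposition 2]{ZHC26}, and they use a shared random rotation when an optimal quantizer has centroids of equal length \cite[Proposition 6]{ZHC26}. Their high-dimensional limit, which also covers limited common randomness, is obtained from mixtures of spherical caps and a maximal-coupling correction. We use the same two-sided principle and the same symmetry. Our other ingredients also have precedents. Random spherical codes for Gaussian sources are classical \cite{Sakrison68}, and decoding by posterior sampling appears in \cite{BM19,YWYML21}. Bounding the encoder kernel by one after a change of measure is a standard converse technique; see, e.g., \cite{KV12}. A single-letter counterpart of our change of measure, with the same multipliers $\rho/(1-\rho^2)$, appears in \cite[Section II]{ZCOW26}. What we add is a combination of these devices that settles the operational vector problem without the general theory.

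We now fix the setting. The source sequence $S^n$ is i.i.d.\ $\N(0,\Sigma)$, and the reconstruction sequence $\hat S^n$ must be exactly i.i.d.\ $\N(0,\hat\Sigma)$, where $\Sigma$ and $\hat\Sigma$ are positive definite $L\times L$ matrices. Nonzero means would only add a constant to the distortion. Take a singular value decomposition
\begin{align}
\Sigma^{\frac12}\hat\Sigma^{\frac12}=\Theta\,\mathrm{diag}(w_1,\ldots,w_L)\,\hat\Theta^T,\qquad w_1\geq\cdots\geq w_L>0,
\end{align}
and put $D_{\max}:=\mathrm{tr}(\Sigma+\hat\Sigma)$. In \cite{CWL25}, the two matrices are diagonal with entries $\lambda_\ell$ and $\hat\lambda_\ell$, so that $\Theta=\hat\Theta=I$ and
\begin{align}
w_\ell=\sqrt{\lambda_\ell\hat\lambda_\ell},\qquad D_{\max}=\sum_{\ell=1}^L(\lambda_\ell+\hat\lambda_\ell).\label{eq:commuting}
\end{align}
Substituting \eqref{eq:commuting} into any theorem below gives the corresponding theorem of \cite{CWL25}.

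Define $G(t):=\Theta^T\Sigma^{-\frac12}S(t)$ and $\hat G(t):=\hat\Theta^T\hat\Sigma^{-\frac12}\hat S(t)$. In the diagonal case, this just scales each component to unit variance. In general, it is a form of the balancing transformation of linear systems theory \cite{LHPW87}. Let $G_\ell\in\mathbb{R}^n$ collect the $\ell$-th entries of $G(1),\ldots,G(n)$, let $G:=(G_1,\ldots,G_L)$, and define $\hat G_\ell$ and $\hat G$ in the same way. Both changes of variables are invertible, and the distributional requirements say precisely that $G$ and $\hat G$ are each $\N(0,I_{nL})$. Since $S(t)^T\hat S(t)=G(t)^T\mathrm{diag}(w_1,\ldots,w_L)\hat G(t)$, the distortion is
\begin{align}
\frac1n\sum_{t=1}^n\E[\|S(t)-\hat S(t)\|^2]=D_{\max}-2\sum_{\ell=1}^Lw_\ell c_\ell,\qquad c_\ell:=\frac1n\E[\langle G_\ell,\hat G_\ell\rangle].\label{eq:distortion}
\end{align}
Each problem below thus amounts to maximizing a weighted sum of correlations between standard Gaussian vectors.

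This paper makes three contributions:
\begin{enumerate}
\item Under a rate constraint, we derive both reverse waterfilling formulas from two short lemmas, which are proved in full.
\item Under a dimension constraint, and for linear transmission over a noisy channel, we replace the Gaussian Wasserstein formula and the matrix inequalities used in \cite{CWL25} by the Cauchy--Schwarz inequality. We also reduce the analysis of the hybrid scheme to a first-order test at one vertex of a simplex.
\item All the results are obtained for non-commuting covariance matrices, a case left for future work in \cite{CWL25}.
\end{enumerate}

Sections \ref{sec:rate}, \ref{sec:dimension}, and \ref{sec:channel} state and interpret the results for the three constraints, and Section \ref{sec:conclusion} concludes. The complete proof of the main result occupies Appendices \ref{app:lemmas}--\ref{app:ncr}.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $I_k$ for the $k\times k$ identity matrix, and $X^n$ for $(X(1),\ldots,X(n))$. The logarithms $\log$ and $\ln$ are binary and natural, respectively. We set $(a)_+:=\max\{a,0\}$, $\log^+a:=(\log a)_+$, and $a\wedge b:=\min\{a,b\}$.

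\section{Rate-Constrained Optimal Transport}\label{sec:rate}

Suppose that the encoder describes $S^n$ by a string $B\in\{0,1\}^m$, from which the decoder produces $\hat S^n$. Both terminals may randomize privately. The best performance depends on whether they also share randomness.

\subsection{Unlimited Common Randomness}

With a shared seed $Q$ of arbitrary distribution, a code induces a joint distribution of the form
\begin{align}
p_{S^n}\,p_Q\,p_{B|S^nQ}\,p_{\hat S^n|BQ}.\label{eq:code}
\end{align}

\begin{definition}\label{def:cr}
Let $\underline D_r(R)$ be the infimum of the numbers $D$ with the following property: for every sufficiently large $n$, some code \eqref{eq:code} with $m\leq nR$ has distortion at most $D$ and an output $\hat S^n$ that is i.i.d.\ $\N(0,\hat\Sigma)$.
\end{definition}

The first half of the main result is proved in Appendix \ref{app:cr}.

\begin{theorem}\label{thm:cr}
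For $R\geq0$,
\begin{align}
\underline D_r(R)=D_{\max}-2\sum_{\ell=1}^Lw_\ell\sqrt{1-2^{-2\underline R_\ell}},\qquad
\underline R_\ell:=\frac12\log\frac{1+\sqrt{1+\alpha w_\ell^2}}{2},\label{eq:cr}
\end{align}
where $\alpha\geq0$ is uniquely determined by $\sum_{\ell=1}^L\underline R_\ell=R$.
\end{theorem}

The scheme behind Theorem \ref{thm:cr} treats the components separately. To spend rate $r$ on $G_\ell$, the terminals share about $2^{nr}$ independent standard Gaussian vectors. The encoder names the one that makes the smallest angle with $G_\ell$, and the decoder outputs it unchanged. The selection ignores lengths and favors no direction, so the selected vector is still exactly standard Gaussian. Its correlation with $G_\ell$ approaches $\sqrt{1-2^{-2r}}$.

\subsection{No Common Randomness}

Without a seed, the joint distribution takes the form $p_{S^n}p_{B|S^n}p_{\hat S^n|B}$.

\begin{definition}
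Let $\overline D_r(R)$ be the infimum in Definition \ref{def:cr} when $Q$ is required to be constant.
\end{definition}

The second half of the main result is proved in Appendix \ref{app:ncr}.

\begin{theorem}\label{thm:ncr}
For $R\geq0$,
\begin{align}
\overline D_r(R)=D_{\max}-2\sum_{\ell=1}^Lw_\ell\big(1-2^{-2\overline R_\ell}\big),\qquad
\overline R_\ell:=\frac12\log^+\frac{w_\ell}{\beta},\label{eq:ncr}
\end{align}
where $\beta\in(0,w_1]$ is uniquely determined by $\sum_{\ell=1}^L\overline R_\ell=R$.
\end{theorem}

Here the codebook of the previous scheme is frozen, and the decoder samples from the Gaussian distribution conditioned on the cell named by the encoder. The output distribution is again exact, and the correlation is at least the square of the previous one. This accounts for the missing square root in \eqref{eq:ncr}.

The two converses are also closely related. Lemma \ref{lem:converse} gives a linear inequality for the componentwise errors of any estimate of $G$ available to the decoder. For Theorem \ref{thm:cr}, the estimate is a scaled copy of $\hat G$. For Theorem \ref{thm:ncr}, it is the conditional mean, and the lemma is applied to $\hat G$ as well. This second application is what common randomness prevents, since $\hat G$ need not be independent of the seed. In both cases, we choose the coefficients of the inequality according to the claimed rates, so no rate allocation problem remains to be solved.

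\section{Dimension-Constrained Optimal Transport}\label{sec:dimension}

Now let the encoder be a linear map $\phi:\mathbb{R}^{nL}\to\mathbb{R}^m$, and let the decoder be an arbitrary conditional distribution $p_{\hat S^n|\phi(S^n)}$.

\begin{definition}
Let $D_d(\Gamma)$ be the infimum of the numbers $D$ with the following property: for every sufficiently large $n$, some such pair with $m\leq n\Gamma$ has distortion at most $D$ and an output $\hat S^n$ that is i.i.d.\ $\N(0,\hat\Sigma)$.
\end{definition}

We begin with the case $n=1$, which is proved in Appendix \ref{app:dimension}.

\begin{theorem}\label{thm:dimension}
For every linear $\phi:\mathbb{R}^L\to\mathbb{R}^K$ and every decoder $p_{\hat S|\phi(S)}$ with $\hat S\sim\N(0,\hat\Sigma)$,
\begin{align}
\E[\|S-\hat S\|^2]\geq D_{\max}-2\sum_{\ell=1}^{K\wedge L}w_\ell.
\end{align}
Equality holds if the first $K\wedge L$ components of $G$ are sent and copied into $\hat G$, and the other components of $\hat G$ are drawn independently.
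\end{theorem}

A block of length $n$ is a single Gaussian vector for which each weight $w_\ell$ is repeated $n$ times. By Theorem \ref{thm:dimension}, its least distortion with $m$ measurements is $D_{\max}-2\sum_\ell w_\ell((m/n-\ell+1)_+\wedge1)$. This expression is continuous and nonincreasing in $m/n$, which proves the next result.

\begin{theorem}\label{thm:dimension2}
For $\Gamma\geq0$,
\begin{align}
D_d(\Gamma)=D_{\max}-2\sum_{\ell=1}^Lw_\ell\big((\Gamma-\ell+1)_+\wedge1\big).
\end{align}
\end{theorem}

Thus the generative principal component analysis of \cite{CWL25} extends to arbitrary positive definite covariance matrices, with the components ranked by the singular values of $\Sigma^{\frac12}\hat\Sigma^{\frac12}$.

\section{Channel-Constrained Optimal Transport}\label{sec:channel}

Finally, suppose that the terminals share no randomness and that the decoder observes $Y^n=X^n+N^n$. The noise $N^n\sim\N(0,I_n)$ is independent of $(S^n,X^n)$, and the input obeys $\E[\|X^n\|^2]\leq nP$. Three schemes are compared in \cite{CWL25}.

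The separation-based scheme operates at the channel capacity $C:=\frac12\log(P+1)$. The uncoded scheme sends $X^n=\sqrt P\,G_1$, sets $\hat G_1=Y^n/\sqrt{P+1}$, and draws the other components independently. Their distortions are, respectively,
\begin{align}
D_c^{(s)}(P):=\overline D_r(C),\qquad D_c^{(u)}(P):=D_{\max}-2w_1\sqrt{\frac{P}{P+1}}.
\end{align}
No linear encoder improves on the uncoded scheme, as shown in Appendix \ref{app:linear}.

\begin{theorem}\label{thm:linear}
If $X^n$ is a linear function of $S^n$ with $\E[\|X^n\|^2]\leq nP$, then every decoder $p_{\hat S^n|Y^n}$ whose output is i.i.d.\ $\N(0,\hat\Sigma)$ has distortion at least $D_c^{(u)}(P)$.
\end{theorem}

For $L\geq2$, the hybrid scheme of \cite{CWL25} sends the first component uncoded with power $(1-\delta)P$ and superimposes a digital description of the others. The associated distortion is
\begin{align}
D_c^{(h)}(P):=D_{\max}-2\max_{\delta\in[0,1]}\left\{w_1\sqrt{\frac{(1-\delta)P}{(1-\delta)P+1}}+\sum_{\ell=2}^L(w_\ell-\beta(\delta))_+\right\},\label{eq:hybrid}
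\end{align}
where $\beta(\delta)\in(0,w_2]$ solves
\begin{align}
\prod_{\ell=2}^L\max\left\{\frac{w_\ell}{\beta(\delta)},1\right\}=\frac{P+1}{(1-\delta)P+1}.\label{eq:betadelta}
\end{align}
For $L=1$, there is no digital part and $D_c^{(h)}(P):=D_c^{(u)}(P)$. The following comparison of the three expressions is proved in Appendix \ref{app:comparison}.

\begin{theorem}\label{thm:comparison}
For $P>0$, we have $D_c^{(h)}(P)<D_c^{(s)}(P)$. For $L\geq2$, we have $D_c^{(h)}(P)=D_c^{(u)}(P)$ if and only if
\begin{align}
0\leq P\leq P^*:=\frac{-1+\sqrt{1+w_1^2/w_2^2}}{2}.
\end{align}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The reverse waterfilling formulas for Gaussian Wasserstein optimal transport can be proved without the general theory of output-constrained source coding. Rotational symmetry or posterior sampling enforces the output distribution, and a Gaussian likelihood ratio certifies optimality. The covariance matrices enter only through $D_{\max}$ and the weights $w_\ell$, so commutativity plays no role. Our arguments are specific to Gaussian distributions and do not replace the coding theorems for general sources. They also do not determine the optimal distortion over a noisy channel without common randomness for $L\geq2$, a question raised in \cite{CWL25}.

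\appendices

\section{Two Lemmas}\label{app:lemmas}

The first lemma supplies both converses, and the second supplies both coding schemes.

\begin{lemma}\label{lem:converse}
Let $G\sim\N(0,I_{nL})$ be independent of $Q$, and let $B$ take at most $2^{nR}$ values. Let $U=(U_1,\ldots,U_L)$ be square integrable and conditionally independent of $G$ given $(B,Q)$, and put $e_\ell:=\frac1n\E[\|G_\ell-U_\ell\|^2]$. Then, for any positive $d_1,\ldots,d_L$ with $\prod_\ell d_\ell=2^{-2R}$,
\begin{align}
\sum_{\ell=1}^L\left(\frac{e_\ell}{d_\ell}-1\right)\geq0.
\end{align}
\end{lemma}

\begin{IEEEproof}
The density of $\prod_\ell\N(u_\ell,d_\ell I_n)$ with respect to $p_G$ is
\begin{align}
f(g,u):=2^{nR}\exp\left(\sum_{\ell=1}^L\left(\frac{\|g_\ell\|^2}{2}-\frac{\|g_\ell-u_\ell\|^2}{2d_\ell}\right)\right),
\end{align}
so $\int f(g,u)\,p_G(\mathrm dg)=1$ for every $u$. The joint distribution is $p_Qp_Gp_{B|GQ}p_{U|BQ}$. Bounding the probability $p_{B|GQ}(b|g,q)$ by one gives
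\begin{align}
\E[f(G,U)]\leq\sum_b\iiint f(g,u)\,p_G(\mathrm dg)\,p_{U|BQ}(\mathrm du|b,q)\,p_Q(\mathrm dq)\leq2^{nR}.
\end{align}
By Jensen's inequality,
\begin{align}
\frac n2\sum_{\ell=1}^L\left(1-\frac{e_\ell}{d_\ell}\right)=\E\big[\ln\big(2^{-nR}f(G,U)\big)\big]\leq0,
\end{align}
as claimed.
\end{IEEEproof}

\begin{lemma}\label{lem:code}
Let $r\geq0$ and $\rho:=\sqrt{1-2^{-2r}}$. There are codes that describe $V\sim\N(0,I_n)$ by $\lfloor nr\rfloor$ bits and output $\hat V\sim\N(0,I_n)$, such that $\liminf_{n\to\infty}\frac1n\E[\langle V,\hat V\rangle]$ is at least
\begin{enumerate}
\item[(a)] $\rho$, with common randomness;
\item[(b)] $\rho^2$, without common randomness.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $r=0$, draw $\hat V$ independently of $V$. Assume from now on that $r>0$.

(a) Let the seed $Z$ consist of $M:=2^{\lfloor nr\rfloor}$ independent $\N(0,I_n)$ vectors $Z_1,\ldots,Z_M$, and let $T_j$ be the cosine of the angle between $V$ and $Z_j$. The encoder sends the first index $J$ that maximizes $T_j$, and the decoder outputs $Z_J$.

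The lengths of $V,Z_1,\ldots,Z_M$ are i.i.d.\ and independent of their directions, and $J$ depends only on the directions. Hence, given all the directions, $\|V\|$ and $\|Z_J\|$ are independent and each is distributed as $\|Z_1\|$. Applying one orthogonal map to all $M+1$ vectors changes neither $J$ nor their joint distribution, so the direction of $Z_J$ is uniform. Therefore $Z_J\sim\N(0,I_n)$, and
\begin{align}
\kappa_n:=\frac1n\E[\langle V,Z_J\rangle]=\frac{(\E[\|V\|])^2}{n}\,\E[T_J].
\end{align}
The first factor tends to one, because $\E\big|\|V\|/\sqrt n-1\big|\leq\E\big|\|V\|^2/n-1\big|\leq\sqrt{2/n}$.

Given $V$, the $T_j$ are independent copies of one coordinate of a uniform point on the unit sphere. For $n\geq3$, their density on $[-1,1]$ is $(1-t^2)^{(n-3)/2}$ divided by its integral, which is at most $2$. So, for $0<a<b<\rho$,
\begin{align}
\Pr\{T_J<a\}\leq\big(1-\Pr\{a\leq T_1\leq b\}\big)^M\leq\exp\left(-M\,\frac{b-a}{2}\,(1-b^2)^{\frac n2}\right).
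\end{align}
This tends to zero, since $M\geq\frac12(1-\rho^2)^{-n/2}$. As $T_J\geq-1$ and $a<\rho$ is arbitrary, $\liminf_n\kappa_n\geq\rho$.

(b) Let $U:=\E[V|J,Z]$. Then $n\kappa_n=\E[\langle U,Z_J\rangle]$ and $\E[\|Z_J\|^2]=n$, so the Cauchy--Schwarz inequality gives $\E[\|U\|^2]\geq n\kappa_n^2$. Freeze the codebook at a value $z$ with $\E[\|U\|^2|Z=z]\geq n\kappa_n^2$. This does not affect the distribution of $V$, and it makes $J$ a function of $V$ alone. Let the decoder draw $\hat V$ from the resulting conditional distribution $p_{V|J}$. Then $V$ and $\hat V$ are i.i.d.\ given $J$. Hence $\hat V\sim\N(0,I_n)$ and $\E[\langle V,\hat V\rangle]=\E[\|\E[V|J]\|^2]\geq n\kappa_n^2$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:cr}}\label{app:cr}

For achievability, apply Lemma \ref{lem:code}(a) independently to each $G_\ell$ with rate $\underline R_\ell$. This uses at most $nR$ bits and gives $\hat G\sim\N(0,I_{nL})$. By \eqref{eq:distortion}, every distortion level above the value in \eqref{eq:cr} is met for all large $n$.

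For the converse, take any admissible code. If $R=0$, then $\hat G$ is independent of $G$ and the distortion is $D_{\max}$. So let $R>0$, in which case $\alpha>0$. Put $d_\ell:=2^{-2\underline R_\ell}$ and $\rho_\ell:=\sqrt{1-d_\ell}$. The definition of $\underline R_\ell$ gives $(2/d_\ell-1)^2=1+\alpha w_\ell^2$, that is,
\begin{align}
\frac{2\rho_\ell}{d_\ell}=\sqrt\alpha\,w_\ell.
\end{align}
Apply Lemma \ref{lem:converse} with $U_\ell:=\rho_\ell\hat G_\ell$. Since $e_\ell=1-2\rho_\ell c_\ell+\rho_\ell^2=d_\ell+2\rho_\ell(\rho_\ell-c_\ell)$, we obtain
\begin{align}
0\leq\sum_{\ell=1}^L\left(\frac{e_\ell}{d_\ell}-1\right)=\sqrt\alpha\sum_{\ell=1}^Lw_\ell(\rho_\ell-c_\ell).
\end{align}
By \eqref{eq:distortion}, this is the required lower bound.

\section{Proof of Theorem \ref{thm:ncr}}\label{app:ncr}

Achievability follows as in Appendix \ref{app:cr}, using Lemma \ref{lem:code}(b) with the rates $\overline R_\ell$.

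For the converse, take any admissible code and put $d_\ell:=2^{-2\overline R_\ell}=(\beta/w_\ell)\wedge1$. Let $U:=\E[G|B]$ and $\hat U:=\E[\hat G|B]$. The errors $e_\ell:=\frac1n\E[\|G_\ell-U_\ell\|^2]$ and $\hat e_\ell:=\frac1n\E[\|\hat G_\ell-\hat U_\ell\|^2]$ are at most one. We have
\begin{align}
w_\ell(e_\ell-d_\ell)\geq\beta\left(\frac{e_\ell}{d_\ell}-1\right).\label{eq:water}
\end{align}
Indeed, equality holds if $w_\ell\geq\beta$, and otherwise $d_\ell=1$ and $e_\ell-1\leq0$. Summing \eqref{eq:water} and applying Lemma \ref{lem:converse} with constant $Q$ gives $\sum_\ell w_\ell e_\ell\geq\sum_\ell w_\ell d_\ell$. The same argument for $(\hat G,\hat U)$ gives $\sum_\ell w_\ell\hat e_\ell\geq\sum_\ell w_\ell d_\ell$.

Since $G$ and $\hat G$ are independent given $B$,
\begin{align}
2-2c_\ell=\frac1n\E[\|G_\ell-\hat G_\ell\|^2]=e_\ell+\hat e_\ell+\frac1n\E[\|U_\ell-\hat U_\ell\|^2]\geq e_\ell+\hat e_\ell.
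\end{align}
Hence $\sum_\ell w_\ell c_\ell\leq\sum_\ell w_\ell(1-d_\ell)$, and \eqref{eq:distortion} completes the proof.

\section{Proof of Theorem \ref{thm:dimension}}\label{app:dimension}

The next lemma serves for both Theorem \ref{thm:dimension} and Theorem \ref{thm:linear}.

\begin{lemma}\label{lem:subspace}
Let $V$ and $\hat V$ be standard Gaussian vectors of equal dimension that are independent given $Y$. If $U:=\E[V|Y]$ lies in a fixed subspace of dimension at most $k$, then
\begin{align}
\sum_i\big|\E[V_i\hat V_i]\big|\leq\sqrt{k\,\E[\|U\|^2]}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Changing the signs of coordinates of $\hat V$ preserves the hypotheses, so we may assume that $\E[V_i\hat V_i]\geq0$ for all $i$. Let $\Pi$ be the orthogonal projection onto the subspace. The sum then equals $\E[\langle V,\hat V\rangle]=\E[\langle U,\hat V\rangle]=\E[\langle U,\Pi\hat V\rangle]$. Now use the Cauchy--Schwarz inequality and $\E[\|\Pi\hat V\|^2]\leq k$.
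\end{IEEEproof}

Take $n=1$ and $k:=K\wedge L$, and write $\phi(S)=AG$. Then $U:=\E[G|AG]$ is the orthogonal projection of $G$ onto the row space of $A$. This space has dimension at most $k$, so $\E[\|U\|^2]\leq k$, and Lemma \ref{lem:subspace} gives $\sum_\ell|c_\ell|\leq k$. Since also $|c_\ell|\leq1$ and the weights are nonincreasing, $\sum_\ell w_\ell c_\ell\leq w_1+\cdots+w_k$. The stated scheme has $c_\ell=1$ for $\ell\leq k$ and $c_\ell=0$ otherwise, so it attains this bound.

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

Write $X^n=AG$, where $A$ has $n$ rows. The eigenvalues $\sigma_1,\ldots,\sigma_n$ of $AA^T$ sum to at most $nP$. The vector $U:=\E[G|Y^n]=A^T(AA^T+I_n)^{-1}Y^n$ lies in the row space of $A$. Since $\sigma/(\sigma+1)$ is increasing and concave,
\begin{align}
\E[\|U\|^2]=\sum_{i=1}^n\frac{\sigma_i}{\sigma_i+1}\leq\frac{nP}{P+1}.
\end{align}
Apply Lemma \ref{lem:subspace} to the $nL$ coordinates of $G$ and $\hat G$ with $k=n$, and divide by $n$. This gives $\sum_\ell|c_\ell|\leq\sqrt{P/(P+1)}$. Hence $\sum_\ell w_\ell c_\ell\leq w_1\sqrt{P/(P+1)}$, and \eqref{eq:distortion} completes the proof.

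\section{Proof of Theorem \ref{thm:comparison}}\label{app:comparison}

At $P=0$, all three distortions equal $D_{\max}$, so let $P>0$. As $\delta$ varies, $r_1:=\frac12\log((1-\delta)P+1)$ ranges over $[0,C]$. By \eqref{eq:betadelta}, $\beta(\delta)$ is the water level of Theorem \ref{thm:ncr} for components $2,\ldots,L$ at rate $C-r_1$. The sum in \eqref{eq:hybrid} is therefore the value of $\sum_{\ell\geq2}w_\ell(1-2^{-2r_\ell})$ at the reverse waterfilling allocation of this rate. No other allocation gives more, since each is achievable by Lemma \ref{lem:code}(b) and hence subject to the converse of Theorem \ref{thm:ncr}. Thus $D_c^{(h)}(P)=D_{\max}-2\max F$, where
\begin{align}
F(r_1,\ldots,r_L):=w_1\sqrt{1-2^{-2r_1}}+\sum_{\ell=2}^Lw_\ell(1-2^{-2r_\ell})
\end{align}
is maximized over nonnegative rates summing to $C$. This also holds for $L=1$.

Evaluate $F$ at the allocation $(\overline R_1,\ldots,\overline R_L)$ for total rate $C$. Since $\overline R_1>0$ and $\sqrt x>x$ on $(0,1)$, comparison with \eqref{eq:ncr} gives $D_c^{(h)}(P)<D_c^{(s)}(P)$.

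For $L\geq2$, the equality $D_c^{(h)}(P)=D_c^{(u)}(P)$ means that the vertex $(C,0,\ldots,0)$ maximizes $F$. As $F$ is concave, this holds if and only if $\partial_1F\geq\partial_\ell F$ at that vertex for every $\ell\geq2$. These derivatives are
\begin{align}
\partial_1F=\frac{w_1\ln2}{\sqrt{P(P+1)}},\qquad\partial_\ell F=2w_\ell\ln2.
\end{align}
The condition is therefore $4P(P+1)\leq w_1^2/w_2^2$, which is equivalent to $P\leq P^*$.

\end{document}
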